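Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Limits on the Convergence Order of Methods That Use the Data of the 2-Factor-Method

A random family of degenerate systems is used to bound the convergence order of all methods that have the same data as the 2-factor-method of Brezhneva, Evtushenko, and Tret'yakov [1]. These data are an exact null vector $h$ of the Jacobi matrix at the solution and, at each step, the values of the mapping and its first two derivatives at one point. The methods may be randomized and may have unlimited memory. For $C^\infty$ mappings that are 2-regular in the sense of [1] and have corank $r\ge2$ in dimension at least $2r$, the best order turns out to be $2+\Theta(2^{-r})$. Thus, the quadratic order of [1] is the highest one valid for all coranks. If only first derivatives are supplied, the highest such order is $\sqrt[3]3$. If $h$ is known only approximately, no order above 1 can be guaranteed.

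Fast methods for singular solutions are surveyed in [2, 3]; more recent ones are given in [4, 5]. The classical theory of maximal order [6–8] and its recent advances [9, 10] deal with deterministic methods at regular solutions. There, in several variables, stationary iterations that use $s$ derivatives have maximal order $s+1$ [8], which leaves room for a cubic version of the 2-factor-method. From this theory we take the idea of perturbations that vanish at the points already visited. The use of Gaussian measures against adaptive methods is standard in information-based complexity [11].

Consider the system

$$G(w)=0,\qquad w\in U=[-\tfrac12,\tfrac12]^N, \tag{1}$$

where $G\in C^\infty(U\to\mathbb R^N)$. In [1], $G$ is the gradient of the modified Lagrange function $f+\frac12\sum\lambda_i^2g_i$; in the absence of constraints, $G=\nabla f$. For a vector $h\ne0$, put $\Phi(w)=G(w)+G'(w)h$.

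**Definition 1.** *A pair $(G,h)$ belongs to the class $\mathcal P(N,r)$ if system (1) has exactly one solution $w^*$, this solution is interior to $U$, and*

$$\dim\ker G'(w^*)=r,\qquad G'(w^*)h=0,\qquad \det\,[G'(w^*)+G''(w^*)h]\ne0. \tag{2}$$

The last condition is 2-regularity as defined in [1]. The 2-factor-method is Newton's method for $\Phi(w)=0$. By [1, Theorem 1], it converges locally and quadratically on every class $\mathcal P(N,r)$.

**Definition 2.** *A method with $s$ derivatives receives $h$ and $r$. At step $k\ge1$, it chooses a point $w_k\in U$, learns $G(w_k),G'(w_k),\dots,G^{(s)}(w_k)$, and outputs an approximation $\hat w_k$. Its choices are arbitrary Borel functions of the data obtained so far and of a random seed independent of the problem. The order of a run is*

$$\limsup_{k\to\infty}\big(\ln^+\|\hat w_k-w^*\|^{-1}\big)^{1/k}.$$

A convergent run with $\|\hat w_{k+1}-w^*\|\le\alpha\|\hat w_k-w^*\|^\tau$, $\tau>1$, has order at least $\tau$. Define

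$$\tau_1=\sqrt[3]3,\qquad \tau_s=s\quad(s\ge2).$$

Below, $C_s$ denotes constants that depend only on $s$, and $C$ denotes constants independent of $k$.

**Theorem 1.** *Let $s\ge1$, $r\ge2$, and $N\ge2r$.*

*(a) There is a probability distribution on $\mathcal P(N,r)$ under which every method with $s$ derivatives almost surely has order at most $\tau_s+C_s\tau_s^{-r}$.*

*(b) The same holds, with the bound $\tau_s+C_s\tau_s^{-r/2}$, for a distribution concentrated on gradients $G=\nabla f$ such that $w^*$ is the unique minimizer of $f$ on $U$.*

The distributions do not depend on the method. It suffices to construct them for $N=2r$, since further variables can be added together with equations setting them to zero.

Write $w=(x,z)$ with $x,z\in Q=[-\frac12,\frac12]^r$, and $z=(t,y)$ with $t\in\mathbb R$, $y\in\mathbb R^{r-1}$. Let $h$ be the unit vector of the $t$-axis. We first need a function that singles out a point but reveals little about its position.

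**Lemma 1.** *To each $z^*\in Q$ one can assign a function $\Gamma\in C^\infty(Q)$ with the following properties.*

*(i) $\Gamma$ and all its derivatives vanish at $z^*$, while $\Gamma>0$ and $\nabla\Gamma\ne0$ elsewhere.*

*(ii) The derivatives of $\Gamma$ of all orders at $z$ can be computed, by a rule independent of $z^*$, from $z$ and a positive integer $a$, called the code. For $z\ne z^*$,*

$$a\le C\big(1+\ln^+\|z-z^*\|^{-1}\big), \tag{3}$$

*where $C$ depends only on $r$.*

**Proof.** Take a smooth radial function $\chi(u)$ that equals 0 for $\|u\|\le r$, equals 1 for $\|u\|\ge8r$, and has a positive radial derivative in between. With integer parts taken componentwise, set

$$\Gamma(z)=\sum_{j\ge0}2^{-j^2}\chi\big(2^jz-\lfloor2^jz^*\rfloor\big).$$

The series converges with all its derivatives. The argument of the $j$th term differs from $2^j(z-z^*)$ by a vector of length less than $r$. Hence, each term vanishes near $z^*$ and has a nonnegative derivative in the direction $z-z^*$. If $z\ne z^*$, then $2r<2^j\|z-z^*\|\le4r$ for some $j\ge0$. For this $j$, both the term and that derivative are positive. This proves (i).

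For $z\ne z^*$, let $L\ge1$ be the least integer with $2^L\|z-z^*\|>9r$. Near $z$, the terms with $j\ge L$ equal $2^{-j^2}$. The other terms are determined by $\lfloor2^Lz^*\rfloor$. The integer vector $\lfloor2^Lz^*\rfloor-\lfloor2^Lz\rfloor$ has length at most $20r$, so it can be encoded together with $L$ by an integer $2\le a\le CL$. The code 1 is reserved for $z=z^*$. ■

Let $\psi:Q\to\mathbb R^{r-1}$ have the components

$$\psi_i(z)=\sum_\beta\gamma_{i\beta}z^\beta,$$

where $\beta$ runs over all multi-indices and the $\gamma_{i\beta}$ are independent standard normal variables. Almost surely, these series converge on $Q$ with all their derivatives. Fix a small $\delta=\delta(r)>0$ and let $E$ be the event $\|\psi\|_{C^2(Q)}\le\delta$. It has positive probability, since a remote tail of the series is small with high probability and the finitely many other coefficients can be arbitrarily small.

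On $E$, we have $\|\partial_y\partial_t\psi\|\le\frac13$, and the contraction principle gives a unique solution of

$$y^*=\partial_t\psi(0,y^*). \tag{4}$$

Put $z^*=(0,y^*)$, $x^*=-(0,\psi(z^*))$, $w^*=(x^*,z^*)$, and

$$F(x,z)=x-tz+(0,\psi(z))\in\mathbb R^r.$$

Take $\Gamma$ from Lemma 1, and let $e_1$ be the first coordinate vector of $\mathbb R^r$. The distributions in Theorem 1 are the laws, conditioned on $E$, of

$$\text{(a)}\ \ G=\big(F,\ tF+\Gamma(z)e_1\big);\qquad\qquad \text{(b)}\ \ G=\nabla f,\quad f=\tfrac12\|F\|^2+\Gamma(z). \tag{5}$$

**Lemma 2.** *On $E$, both pairs $(G,h)$ belong to $\mathcal P(2r,r)$ and have the solution $w^*$. This point is the unique minimizer of $f$.*

**Proof.** In case (a), $G=0$ is equivalent to $F=0$, $\Gamma=0$. In case (b), it is equivalent to $F=0$, $\nabla\Gamma=0$, because $\nabla_xf=F$. By Lemma 1, the only solution is $w^*$. Moreover, $f(w^*)=0$ and $f>0$ elsewhere.

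The derivative $F_t=(-2t,\,-y+\partial_t\psi)$ vanishes at $w^*$ by (4). It does not depend on $x$, and $\partial_zF_t$ is close to $-\operatorname{diag}(2,1,\dots,1)$. Since $\partial_xF=I$, the linear mapping

$$d\mapsto(d_1,d_2)=\big(F'(w^*)d,\ F_t'(w^*)d\big)$$

is invertible. In case (a), $G'(w^*)d=(d_1,0)$ and $\Phi'(w^*)d=(d_1+d_2,d_1)$. In case (b), $G'(w^*)$ and $\Phi'(w^*)$ are the matrices of the quadratic forms $\|d_1\|^2$ and $\|d_1\|^2+2\langle d_1,d_2\rangle$. Since $d_1=0$ for $d=h$, conditions (2) follow. ■

Fix a method and its seed. Denote by $z_k$ and $y_k$ the corresponding parts of $w_k$, and by $\hat y_k$ the $y$-part of $\hat w_k$, with $\hat w_0=0$. The answer at step $j$ is determined by $w_j$ and the following data:

- the code $a_j$ of the point $z_j$;
- the derivatives of $\psi$ of orders $0,\dots,s$ at $z_j$;
- in case (b), the derivatives of order $s+1$ of $\langle\bar F_j,\psi(\cdot)\rangle$ at $z_j$, where $\bar F_j$ consists of the last $r-1$ components of $F(w_j)$.

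Set $m=r-1$ in case (a) and $m=\lfloor r/2\rfloor$ in case (b). For $k\ge0$, let $l=l(k)=\max\{k+1-m,0\}$. By a Borel rule, choose a unit vector $\nu_k\in\mathbb R^{r-1}$ orthogonal to $y_j-y_{k+1}$ for $l<j\le k$. In case (b), we also require it to be orthogonal to $\bar F_j$ for the same $j$. This is possible because there are at most $r-2$ conditions.

Let $\mathcal N_k$ be the space of polynomials $p(z)$ of degree at most $(s+2)(k+1)$ whose derivatives of orders $0,\dots,s$ vanish at $z_1,\dots,z_k$ and whose derivatives of order $s+1$ vanish at $z_1,\dots,z_l$. For $p\in\mathcal N_k$, every linear functional of $\psi$ observed in the first $k$ steps vanishes on $\nu_kp$. Also,

$$\dim\mathcal N_k\le M_k=\big((s+2)(k+1)+1\big)^r.$$

We write $\|p\|_1$ and $\|p\|_2$ for the $\ell^1$ and $\ell^2$ norms of the coefficients of $p$.

**Lemma 3.** *Almost surely on $E$, there is $\varepsilon\in(0,1]$ such that, for all $k\ge0$ and all $p\in\mathcal N_k$ with $\|p\|_1\le1$,*

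$$\min\big\{|\langle\nu_k,y^*-y_{k+1}\rangle|,\ \|y^*-\hat y_k\|\big\}\ge\varepsilon_k|\partial_tp(z^*)|, \tag{6}$$

*where $\varepsilon_k=\varepsilon e^{-k}M_k^{-1/2}\prod_{j\le k}(2a_j)^{-2}$.*

**Proof.** Fix $k$ and an arbitrary string of positive integers $a_1,\dots,a_k$. Run the method using this string in place of the true codes, and decode meaningless codes as zero. Such a run is defined also outside $E$. It depends on $\psi$ only through finitely many functionals with $\ell^2$ coefficients, each selected on the basis of the earlier observations.

Let a number $c$ and a polynomial $p\in\mathcal N_k$ with $\|p\|_2=1$ be Borel functions of these observations. We claim that, for all $\eta>0$,

$$\mathsf P\big(E,\ |\langle\nu_k,y^*\rangle-c|<\eta|\partial_tp(z^*)|\big)\le C\eta, \tag{7}$$

where $C$ depends only on $r$.

The conditional law of a Gaussian sequence given adaptively selected linear functionals is the same as if those functionals had been fixed in advance [11]. The coefficient vector of $\nu_kp$ has unit length and is orthogonal to all of them. Hence, conditionally on the observations,

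$$\psi=\tilde\psi+\gamma\nu_kp,$$

where $\gamma$ is standard normal and independent of $\tilde\psi$.

Fix $\tilde\psi$. Since $E$ is convex, it holds for $\gamma$ in an interval $\mathcal I$. On this interval, put $\varphi(\gamma)=\langle\nu_k,y^*\rangle-c$ and $\omega(\gamma)=\partial_tp(z^*)$. Differentiating (4) gives

$$\frac{dy^*}{d\gamma}=\omega\,(I-\partial_y\partial_t\psi)^{-1}\nu_k.$$

By the Cauchy–Schwarz inequality, the second derivatives of $p$ on $Q$ are bounded in terms of $r$ alone. Therefore, $|\omega'|\le C_0|\omega|$ with $C_0=C_0(r)$. If $\omega$ vanishes somewhere, it vanishes identically, and the event in (7) does not occur. Otherwise, $\omega$ has constant sign and $\varphi'/\omega\ge\frac12$, so $\varphi$ has at most one zero.

We may assume that $e^{4C_0\eta}\le2$. Suppose that $|\varphi(\gamma_0)|<\eta|\omega(\gamma_0)|$ and that $[\gamma_0-4\eta,\gamma_0+4\eta]\subset\mathcal I$. On this segment $|\varphi'|\ge|\omega(\gamma_0)|/4$, so it contains the zero of $\varphi$. Thus, the event in (7) forces $\gamma$ to lie within $4\eta$ of that zero or of an endpoint of $\mathcal I$. This proves (7).

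Apply (7) to each element of a Borel orthonormal basis of $\mathcal N_k$, with $c=\langle\nu_k,y_{k+1}\rangle$ and with $c=\langle\nu_k,\hat y_k\rangle$, taking

$$\eta=\varepsilon e^{-k}\prod_{j\le k}(2a_j)^{-2}.$$

Since $\sum_{a\ge1}(2a)^{-2}<1$, the probabilities summed over all $k$ and all strings do not exceed $2C\varepsilon\sum_kM_ke^{-k}$. This tends to zero with $\varepsilon$. Hence, almost surely on $E$, there is an $\varepsilon$ for which none of these events occurs. In particular, none occurs for the true codes, which produce the true run. Expanding $p$ in the basis and using $\|p\|_2\le\|p\|_1$, we obtain (6). ■

The next lemma produces the numbers $\tau_s$. It rests on the fact that one evaluation imposes only one linear condition on a two-dimensional family of polynomials.

**Lemma 4.** *If (6) holds for all $k$, then there are numbers $\Lambda_k\ge0$ such that*

$$\min\{\|z_{k+1}-z^*\|,\ \|\hat w_k-w^*\|\}\ge e^{-\Lambda_{k+1}}, \tag{8}$$

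$$\Lambda_{k+1}\le\tau_s\Lambda_k+C_s\big(\Lambda_{l(k)}+\ln(2r/\varepsilon_k)\big). \tag{9}$$

**Proof.** Call a polynomial $q$ *$k$-admissible* if $\deg q\le k+1$, $\|q\|_1\le1$, and $q$ vanishes at $z_1,\dots,z_k$. By its *value* and *slope* we mean $q(z^*)$ and $\partial_tq(z^*)$. Both have modulus at most 1, because $t=0$ at $z^*$. Recall that the norm $\|\cdot\|_1$ is submultiplicative.

We construct three $k$-admissible polynomials:

- $u_k$, of degree at most $k$, with value $\xi_k>0$ and slope 0;
- $v_k$, with value 0 and slope $\theta_k>0$;
- $q_k$, with $\zeta_k=|q_k(z^*)|^s\,|\partial_tq_k(z^*)|>0$.

Start with $u_0=1$, $v_0=t$, and $q_0=(1+t)/2$, and suppose that the construction has been carried out up to index $k$.

The polynomial $p=u_lq_k^{s+1}$ belongs to $\mathcal N_k$, and $|\partial_tp(z^*)|=(s+1)\xi_l\zeta_k$. Thus, the left-hand side of (6) is at least $\varepsilon_k\xi_l\zeta_k$. By the choice of $\nu_k$, the polynomial

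$$u_l(z)\,\langle\nu_k,y-y_{k+1}\rangle/(2r)$$

is $(k+1)$-admissible, has degree at most $k+1$, and has slope 0. Multiplying it by a suitable number of modulus at most 1, we obtain $u_{k+1}$ with the value

$$\xi_{k+1}=\varepsilon_k\xi_l^2\zeta_k/(2r). \tag{10}$$

In particular, both distances in (8) are at least $\xi_{k+1}$.

Next, choose $\lambda$ and $\mu$ with $|\lambda|+|\mu|=1$ so that $q=\lambda u_k+\mu v_k$ vanishes at $z_{k+1}$. This polynomial has value $\lambda\xi_k$ and slope $\mu\theta_k$.

*Case 1: $|\lambda|\ge\frac12$.* Take $v_{k+1}=\pm tq$ and $q_{k+1}=(1\pm t)q/2$. For suitable signs,

$$\theta_{k+1}\ge\xi_k/2,\qquad\zeta_{k+1}\ge(\xi_k/4)^{s+1}.$$

*Case 2: $|\mu|>\frac12$.* Let $\alpha=\max\{|\lambda|\xi_k,\xi_{k+1}\}$. Take $q_{k+1}=(q\pm u_{k+1})/2$, with the sign for which the value has modulus at least $\alpha/2$. The two polynomials

$$tq_{k+1},\qquad(\xi_{k+1}q-\lambda\xi_ku_{k+1})/(2\alpha)$$

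are $(k+1)$-admissible and have value 0. Up to sign, let $v_{k+1}$ be the one whose slope has the larger modulus. Then

$$\theta_{k+1}\ge\max\Big\{\frac\alpha2,\ \frac{\xi_{k+1}\theta_k}{4\alpha}\Big\},\qquad\zeta_{k+1}\ge\Big(\frac\alpha2\Big)^s\frac{\theta_k}4.$$

Put $B_k=-\ln\xi_k$, $D_k=-\ln\theta_k$, and $Z_k=-\ln\zeta_k$; these numbers are nonnegative. We omit the index $k$ and mark the index $k+1$ by a prime. The sign $\preceq$ denotes inequality up to an additive term $C_s(B_l+\ln(2r/\varepsilon_k))$. By (10), $B'\preceq Z$. In Case 1,

$$Z'\preceq(s+1)B,\qquad D'\preceq B. \tag{11}$$

In Case 2, the number $A=-\ln\alpha$ satisfies $A\le B'$, and we have $Z'\preceq sA+D$ and $D'\preceq\min\{A,\,B'+D-A\}$. Consequently,

$$Z'\preceq sZ+D,\qquad Z'+D'\preceq sZ+2D,\qquad D'\preceq\tfrac12(Z+D). \tag{12}$$

For $s\ge2$, define

$$\Lambda=\max\{sB,\ Z+D\}.$$

Then $sB'\preceq s\Lambda$. Under (11), $Z'+D'\preceq(s+2)B\le s^2B\le s\Lambda$. Under (12), $Z'+D'\preceq s(Z+D)\le s\Lambda$. Thus, $\Lambda'\preceq s\Lambda$.

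For $s=1$, write $\tau=\sqrt[3]3=1.442\ldots$ and define

$$\Lambda=\max\{\tau^2B,\ \tau Z,\ Z+D,\ \tfrac52D\}.$$

Then $\tau^2B'\preceq\tau\Lambda$. Since $2\tau<3$, under (11) each of the quantities $\tau Z'$, $Z'+D'$, and $\frac52D'$ is $\preceq3B=\tau^3B\le\tau\Lambda$. Under (12),

$$\tau Z'\preceq\tau\Lambda,\qquad Z'+D'\preceq\tfrac75\Lambda,\qquad\tfrac52D'\preceq\tfrac54\Lambda.$$

Thus, $\Lambda'\preceq\tau\Lambda$.

For every $s$, we have $B_j\le\Lambda_j$ for all $j$. This gives (8) and (9). ■

**Proof of Theorem 1.** Fix the seed and a mapping $\psi$ for which the conclusion of Lemma 3 holds. By (3) and (8), $a_k\le C(1+\Lambda_k)$. In view of (9), the quantity

$$S_k=1+k+\sum_{j\le k}\ln a_j+\max_{j\le k}\Lambda_j$$

satisfies $S_{k+1}\le CS_k$. Hence, $\ln a_k=O(k)$ and $\ln(1/\varepsilon_k)=O(k^2)$. For $k\ge m$, inequality (9) now reads

$$\Lambda_{k+1}\le\tau_s\Lambda_k+C_s\Lambda_{k+1-m}+O(k^2).$$

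If $\sigma>\tau_s+C_s\tau_s^{1-m}$, then $\tau_s+C_s\sigma^{1-m}<\sigma$, and induction gives $\Lambda_k=O(\sigma^k)$. By (8), the order is at most $\tau_s+C_s\tau_s^{1-m}$. It remains to substitute the two values of $m$ and integrate over the seed. ■

The matching methods use classical devices: Shamanskii's reuse of a difference Jacobi matrix [12] and secant approximation along independent directions [13].

**Theorem 2.** *Let $(G,h)\in\mathcal P(N,r)$.*

*(a) There is a deterministic method with one derivative whose order is at least $\sqrt[3]3$ for every starting point sufficiently close to $w^*$.*

*(b) Let $s\ge2$ and $\tau=s+s^{-r}/(4s+2)$. There is a deterministic method with $s$ derivatives and a parameter $\varepsilon>0$ whose order is at least $\tau$, provided that $\varepsilon$ is sufficiently small and the starting point is sufficiently close to $w^*$ for this $\varepsilon$.*

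*The rules of these methods do not depend on $G$.*

**Proof.** (a) Let $w$ be the current point and $e=\|w-w^*\|$. An evaluation at $w$ gives $\eta=\|\Phi(w)\|=O(e)$. If $\eta=0$, then $w=w^*$. Otherwise, an evaluation at $w+\eta h$ gives

$$H=G'(w)+\eta^{-1}[G'(w+\eta h)-G'(w)]=\Phi'(w^*)+O(e).$$

The point $\bar w=w-H^{-1}\Phi(w)$ has error $O(e^2)$. After an evaluation at $\bar w$, we pass to $\bar w-H^{-1}\Phi(\bar w)$, which has error $O(e^3)$. The cycle uses three evaluations.

(b) Put $\kappa=1/(2s+1)$ and $\eta_k=\varepsilon^{\tau^k}$. Since $\tau^r<2s^r$ and $\tau<s+\frac12$,

$$\tau<s+\kappa\tau^{-r},\qquad\tau(1+\kappa)<s+1. \tag{13}$$

Let $J=G'(w^*)$, and let $\Pi$ be the orthoprojector onto $\ker J$. Denote by $J_k$ the best approximation of rank $N-r$ to $G'(w_k)$, and by $J_k^+$ its pseudoinverse.

Here, the points are numbered from the starting point $w_0$. Take an orthonormal basis $b_1,\dots,b_r$ of $\ker J_0$ and continue it periodically. For $1\le j\le r+1$, set $w_j=w_0+\eta_jb_j$. We show that the sequence can be continued so that, for all $j\ge1$,

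$$\|w_j-w^*-\eta_jb_j\|\le\frac{\eta_j}{8r},\qquad\|J(w_j-w^*)\|\le\eta_j^{1+\kappa}. \tag{14}$$

If $w_0$ is close enough to $w^*$, then (14) holds for $j\le r+1$, and $\|\Pi b_j-b_j\|\le1/(16r)$ for all $j$.

Suppose that (14) holds for $j\le k$, where $k\ge r+1$. Below, the constants in $O(\cdot)$ are independent of $k$ and $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$ uniformly in $k$. For $k-r\le j<k$, the vectors $d_j=(w_j-w_k)/\eta_j$ satisfy

$$\|d_j-b_j\|\le1/(4r),\qquad\|d_j-\Pi d_j\|=O(\eta_{k-r}^\kappa).$$

Hence, the $\Pi d_j$ form a uniformly well-conditioned basis of $\ker J$. Since $h\in\ker J$, its least-squares approximation $\sum c_jd_j$ has bounded coefficients and residual $O(\eta_{k-r}^\kappa)$. Therefore,

$$T=\sum_{j=k-r}^{k-1}\frac{c_j}{\eta_j}\big[G^{(s)}(w_j)-G^{(s)}(w_k)\big]=G^{(s+1)}(w_k)h+O(\eta_{k-r}^\kappa).$$

Let $\tilde G$ and $\tilde\Phi$ be the Taylor polynomials of degree $s$ of $G$ and $\Phi$ at $w_k$, where the only unknown coefficient, $G^{(s+1)}(w_k)h$, is replaced by $T$. In the ball of radius $3\eta_k$ about $w_k$,

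$$\tilde\Phi-\Phi=O(\eta_k^s\eta_{k-r}^\kappa),\qquad\tilde\Phi'=\Phi'(w^*)+O(\eta_k).$$

By the contraction principle, $\tilde\Phi$ has a unique zero $\bar w$ in this ball. By (13),

$$\bar w-w^*=O(\eta_k^s\eta_{k-r}^\kappa)=o(\eta_{k+1}).$$

The next point, which is also the output, is

$$w_{k+1}=\bar w-J_k^+\tilde G(\bar w)+\eta_{k+1}(I-J_k^+J_k)b_{k+1}.$$

The matrices $J_k$ and $J$ have the same rank and differ by $O(\eta_k)$, so $J_k^+=J^++O(\eta_k)$. Also, $\tilde G(\bar w)=J(\bar w-w^*)+O(\eta_k^{s+1})$. It follows that

$$w_{k+1}-w^*=\Pi(\bar w-w^*)+\eta_{k+1}\Pi b_{k+1}+O(\eta_k^{s+1}).$$

By (13), the remainder is $o(\eta_{k+1}^{1+\kappa})$. This proves (14) for $j=k+1$. Consequently, $\|w_k-w^*\|\le2\varepsilon^{\tau^k}$ for all $k\ge1$. ■

A local method depends on a starting point and possibly on finitely many parameters. Say that it *attains* order $\tau$ on a class if, for each problem in the class, some rational choice of these data gives order at least $\tau$ with positive probability. This covers convergence from a neighborhood of the solution. There are countably many rational choices, so Theorem 1 applies to all of them at once. Together with Theorem 2, this gives the following result.

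**Corollary.** *Let $r\ge2$ and $N\ge2r$, and let $\tau^*$ be the supremum of the orders attained on $\mathcal P(N,r)$ by local methods with $s$ derivatives. Then*

$$s+\frac{s^{-r}}{4s+2}\le\tau^*\le s+C_ss^{-r}\quad(s\ge2),\qquad\qquad\sqrt[3]3\le\tau^*\le\sqrt[3]3+C_13^{-r/3}\quad(s=1).$$

Note that these bounds concern what follows from conditions (2). Let $P$ be the orthoprojector onto the orthogonal complement of the image of $G'(w^*)$. For the mappings (5), as for the example in [1], the operator $PG''(w^*)h$ vanishes on $\ker G'(w^*)$. Thus, Theorem 1 says nothing about the narrower class in which this operator is injective on the kernel. Nor does it restrict methods that exploit the second-order sufficient conditions of [1, Theorem 2], which the functions $f$ in (5) do not satisfy. If $\Gamma$ is omitted from (5), the same proof applies to analytic mappings, but $w^*$ is then no longer an isolated solution.

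For analytic systems with an isolated solution in the narrower class, an approximate null vector suffices for quadratic convergence [4]. The following example shows that, under (2) alone, the exact vector is indispensable.

**Example.** Let $r=2$, $N=4$, and $z^*=(0,y^*)$, where $y^*$ is uniformly distributed on a short interval $[-\delta,\delta]$. With $\Gamma$ from Lemma 1, put

$$f(x,z)=\tfrac12\|x-tz\|^2+\Gamma(z),\qquad G=\nabla f.$$

As in Lemma 2, the only solution of (1) is the minimizer $w^*=(0,z^*)$. The vector $h^*=h+(z^*,0)$ belongs to $\ker G'(w^*)$. The matrix $G'(w^*)+G''(w^*)h^*$ does not involve $\Gamma$, depends continuously on $y^*$, and is nonsingular for $y^*=0$ by Lemma 2. Hence, $(G,h^*)\in\mathcal P(4,2)$ for all sufficiently small $\delta$.

Suppose that a method with any number of derivatives is given $h$ instead of $h^*$, so that the error in the null vector is at most $\delta$. For a fixed seed and fixed codes $a_1,\dots,a_k$, the numbers $y_{k+1}$ and $\hat y_k$ do not depend on $y^*$. Each lies within $\eta$ of $y^*$ with probability at most $\eta/\delta$. Summing over strings as in Lemma 3, we find that almost surely, for some $\varepsilon\in(0,1]$ and all $k$,

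$$\min\{|y_{k+1}-y^*|,\ |\hat y_k-y^*|\}\ge e^{-S_k},\qquad S_k=1+\ln\frac1\varepsilon+k+2\sum_{j\le k}\ln(2a_j).$$

By (3), $a_{k+1}\le CS_k$. Thus, $S_{k+1}\le S_k+C+2\ln S_k$, which implies $S_k=O(k^2)$. Consequently,

$$\|\hat w_k-w^*\|\ge e^{-Ck^2},\qquad k\ge1,$$

and the order is almost surely at most 1, however small $\delta$ is. ■
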